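# How Many Edges Do Geo-Cuts Need, or Approximation of Homogeneous Metrics with Auxiliary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov and Boykov characterized the metrics that cuts on regular 2D grids can approximate. Such grids need $\Omega(\varepsilon^{-1/2})$ edges per pixel to reproduce Euclidean length with relative error $\varepsilon$, and in 3D they miss some convex symmetric metrics altogether. We allow auxiliary nodes at each pixel and give a quantitative characterization for position-independent metrics in any fixed dimension $d$. The error is that of the minimum cut cost per unit area in the fine-grid limit.

Riemannian metrics need only $O(\log^5(1/\varepsilon))$ directed edges per pixel. Analytic strongly convex metrics, symmetric or not, need polylogarithmically many. For strongly convex metrics of class $C^s$, $s>2$, the number is $\varepsilon^{-(d-1)/s}$ up to logarithmic factors. Our edges have length polynomial in $1/\varepsilon$, and among such graphs the exponent $(d-1)/s$ is optimal in the worst case.

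## 1. Introduction and Motivation

The geo-cuts method [4] computes minimal hypersurfaces as minimum cuts on a grid. Kolmogorov and Boykov [13] determined its scope in 2D. A metric is representable on a regular directed grid exactly when its symmetric part is convex and its antisymmetric part is a flux. They conjectured that every convex symmetric metric can be handled in 3D as well.

Regular grids have two limitations. First, the conjecture fails for them, by a classical inequality recalled in Section 2. Second, accuracy is expensive. By the lower bound of Bourgain, Lindenstrauss and Milman for zonotopes [3], Euclidean area with relative error $\varepsilon$ requires $\Omega(\varepsilon^{-2(d-1)/(d+2)})$ edges per pixel, whatever the weights. We show that auxiliary nodes remove the first limitation and reduce this count exponentially.

**Summary of contributions:** Put $\ell=\log(1/\varepsilon)$. Theorems 4.1 and 4.2 give the following numbers of edges per pixel, up to constants. The metrics do not depend on position, and "elliptic" is the usual strong convexity condition of Finsler geometry.

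| Metrics in $\mathbb R^d$ | Sufficient | Necessary |
|---|---|---|
| Riemannian | $\ell^5$ | $\ell$ |
| elliptic, analytic | $\ell^{2d+4}$ | $\ell^{d-1}$ |
| elliptic, $C^s$ with $s>2$ | $\varepsilon^{-(d-1)/s}\ell^{2d+4}$ | $\varepsilon^{-(d-1)/s}/\ell$ |
| all convex metrics | $\varepsilon^{-(d-1)/2}$ | $\varepsilon^{-(d-1)/2}/\ell$ |

The first lower bound holds for each Riemannian metric and all edge lengths. The other three are worst-case bounds for edges of length polynomial in $1/\varepsilon$, a condition our constructions satisfy. The main results are the first three rows. The upper bound in the last row follows quickly from polytope approximation [6].

**Related work:** Daněk and Matula [9] improved the weights of geo-cuts on regular grids. Chambolle, Goldman and Novaga [7] approximated arbitrary symmetric anisotropies by periodic continuous media. Braides and Kreutz [5] characterized the limits of periodic lattice mixtures. These density theorems do not address the smallest size of a cell.

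The closest work is that of Chambolle and Kreutz [8]. They proved the cell formula used below, bounded the number of linear pieces of a periodic cut metric by $3^m$ for $m$ edges per cell, and optimized periodic weights numerically. Their bound leaves room for errors that decay faster than any power of $m$. We show that such decay occurs.

Ben-Tal and Nemirovski [2] approximated the Euclidean ball by a linear program of logarithmic size. Their constraints involve rotations and do not describe a flow network. Our folding step is the counting gadget of Disser and Skutella [10], which descends from Zadeh's networks [17]. Its role resembles that of the squaring network of Yarotsky [16]. Approximation of norms by sums of powers of linear forms appears in [1]. The version needed here has an accuracy that improves with smoothness, much as for algebraic approximations of Kähler metrics [11]. The worst-case lower bounds use the entropy method [12].

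**Organization of the paper:** Section 2 defines the graphs and the classes of metrics. Section 3 builds a small network for a power function and approximates a smooth metric by a short power sum. Section 4 proves the two theorems. Section 5 collects the constructions and their limitations.

## 2. Theoretical Framework in N-D

Fix $d\ge2$. A *metric* is a convex, positively 1-homogeneous function $L$ on $\mathbb R^d$ that is positive away from $0$. It assigns the cost $\int L(\nu)\,dS$ to a hypersurface with outer normal $\nu$. We do not assume $L(-\nu)=L(\nu)$.

A *stencil* $G$ is a finite directed multigraph, with loops allowed. Each edge $e=(a\to b)$ has a weight $w_e\in[0,\infty)$ and an offset $h_e\in\mathbb Z^d$. One node is the pixel and the others are auxiliary. The associated grid has nodes $(a,x)$ for $x\in\mathbb Z^d$, and edges $(a,x)\to(b,x+h_e)$ of weight $w_e$. The *size* of $G$ is its number of edges, and its *reach* is $\max|h_e|$.

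The *cut metric* of $G$ is

$$L_G(\nu)=\min_{u}\sum_{e=(a\to b)}w_e\big(u_b-u_a+\langle h_e,\nu\rangle\big)^+, \tag{1}$$

where $u$ ranges over real functions on the nodes of $G$.

This is the minimum cut cost per unit area, in the following sense [8, Proposition 2.6]. Place the grid nodes periodically at distinct points. Take a centered cube of side $S$ with two faces orthogonal to the unit vector $\nu$. Outside the concentric cube of side $(1-t)S$, put the nodes with $\langle x,\nu\rangle<0$ on the source side and the others on the sink side. Minimize the cut cost in the cube over the remaining labels and divide by $S^{d-1}$. As $S\to\infty$ and then $t\to0$, the result tends to (1).

Linear programming duality gives

$$L_G(\nu)=\max\Big\{\sum_e f_e\langle h_e,\nu\rangle:\ f\text{ is a circulation in }G,\ 0\le f\le w\Big\}. \tag{2}$$

We say that $G$ *$\varepsilon$-approximates* $L$ if $|L_G-L|\le\varepsilon L$ everywhere.

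The regular grids of [13] have one node per cell. For them, $H(\nu)=L_G(\nu)+L_G(-\nu)$ is a nonnegative combination of functions $|\langle h,\nu\rangle|$. This remains true for the signed submodular weights allowed in [13]. Hence $H$ inherits Hlawka's inequality from the absolute value (see [14]):

$$H(x+y)+H(y+z)+H(x+z)\le H(x)+H(y)+H(z)+H(x+y+z).$$

Take $L=\|\cdot\|_\infty$ and $x=(1,1,-1)$, $y=(1,-1,1)$, $z=(-1,1,1)$. An $\varepsilon$-approximation would give $6(1-\varepsilon)\le4(1+\varepsilon)$, so $\varepsilon\ge1/5$. Thus one node per cell is not enough in 3D.

Fix a constant $\kappa\ge2$. Primes denote derivatives. We use the following classes.

- $\mathcal M$ consists of the metrics with $\kappa^{-1}\le L\le\kappa$ on the unit sphere. Such a metric is *Riemannian* if $L^2$ is a quadratic form. It is *elliptic* if it is $C^2$ away from $0$ and $(L^2/2)''\succeq\kappa^{-1}I$ there.
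- $\mathcal M^s$, for real $s>2$, consists of the elliptic metrics with $C^s$ norm at most $\kappa$ on $\{1/2\le|\nu|\le2\}$. Here $C^s$ is the Hölder space $C^{k,s-k}$ with $k=\lceil s\rceil-1$.
- $\mathcal M^\omega$ consists of the elliptic metrics that extend holomorphically, with modulus at most $\kappa$, to the complex $1/\kappa$-neighborhood of the unit sphere.

Every metric that is real analytic away from $0$, with $(L^2)''$ positive definite, lies in $\mathcal M^\omega$ for some $\kappa$. Constants $c,C$ and those in $O(\cdot)$ depend only on $d,\kappa,s$ unless stated otherwise.

## 3. Preliminaries

The link between metrics and stencils is the *power sum*

$$L_{p,b}(\nu)=\Big(\sum_{j=1}^N\big(\langle b_j,\nu\rangle^+\big)^p\Big)^{1/p},\qquad p\ge2,\quad b_j\in\mathbb R^d.$$

By Hölder's inequality and its equality case,

$$L_{p,b}(\nu)=\max\Big\{\sum_j\langle b_j,\nu\rangle^+f_j^{\,1-1/p}:\ f_j\ge0,\ \sum_jf_j\le1\Big\}. \tag{3}$$

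This resembles (2), with a unit of flow shared among $N$ channels. Sections 3.1 and 3.2 build one channel from ordinary edges. Section 3.3 bounds the number of channels.

### 3.1 Two-Terminal Elements

An *element* $E$ is a finite acyclic directed multigraph with an input, which no edge enters, and an output, which no edge leaves. Edges have capacities $c_e\in[0,\infty]$ and *gains* $\gamma_e\ge0$. The *profile* $g_E(f)$ is the largest total gain $\sum\gamma_ef_e$ of a feasible input-output flow of value at most $f$.

For a finite positive measure $\sigma$ with compact support in $[0,\infty)$, let

$$g_\sigma(f)=\int\min(f,x)\,d\sigma(x)=\int_0^\Gamma\min(f,X(t))\,dt. \tag{4}$$

Here $\Gamma$ is the mass of $\sigma$. Its *quantile function* $X$ is the nondecreasing map that sends Lebesgue measure on $[0,\Gamma]$ to $\sigma$. We say that $E$ *realizes $\sigma$ with error $\eta$* if $|g_E-g_\sigma|\le\eta$ on $[0,\infty)$. A single edge of capacity $x$ and gain $\Gamma$ realizes an atom of mass $\Gamma$ at $x$ exactly.

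**Lemma 3.1.** *Realizations can be combined as follows.*

1. *(Scaling) Positions can be multiplied by $A>0$ and masses by $B>0$. The error is multiplied by $AB$.*
2. *(Series) Measures can be added, with one extra edge per summand. Errors add.*
3. *(Parallel) Quantile functions of measures of equal mass can be added, with no extra edges. Errors add.*
4. *(Folding) A measure on $[0,F]$ can be added to its reflection about $F$, with four extra edges and no extra error.*

*Proof.* For (1), multiply capacities by $A$ and gains by $B$.

For (2), give each element an input-output edge of gain $0$ and infinite capacity, and join the elements in a chain. Their profiles add.

For (3), identify the two inputs and the two outputs. The new profile is $\max_{f_1+f_2=f}\,(g_{E_1}(f_1)+g_{E_2}(f_2))$. For every such split,

$$\min(f_1,X_1)+\min(f_2,X_2)\le\min(f,X_1+X_2).$$

Choose $t_0$ where $X_1+X_2$ crosses the level $f$, and split $f$ so that $X_i(t_0-)\le f_i\le X_i(t_0+)$. Here $X_i(0-)=0$ and $X_i(\Gamma+)=\infty$. Equality then holds for all $t\ne t_0$, and (4) gives the claim.

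For (4), let $a,b$ be the terminals of $E$ and $a',b'$ the new terminals. Add edges $a'\to a$ and $a'\to b$ of gain $\Gamma$, and edges $a\to b'$ and $b\to b'$ of gain $0$. All four have capacity $F$.

Suppose a flow of value $f$ sends $z$ through $E$. Then $z\le f$. The edges $a'\to a$ and $b\to b'$ together carry $f+z$, so $z\le2F-f$. Conversely, the new edges can accommodate any such $z\ge0$: put $(f+z)/2$ on these two edges and $(f-z)/2$ on the other two. The best gain at value exactly $f\in[0,2F]$ is therefore

$$\Gamma f+g_E(\min(f,2F-f)).$$

For $0\le x\le F$ and $0\le f\le 2F$ we have

$$f+\min(f,2F-f,x)=\min(f,x)+\min(f,2F-x).$$

Integrating against $\sigma$ shows that this best gain is within $\eta$ of the desired profile. That profile is nondecreasing and is constant beyond $2F$. Maximizing over values at most $f$ thus preserves the error. □

We use two consequences repeatedly.

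*Shifts.* A measure can be shifted to the right with one extra edge. Apply (3) with an atom of the same mass.

*Combs.* Suppose $\sigma$ is supported on an interval of length at most $\lambda$ and is symmetric about its midpoint. One fold adds its translate by $\lambda$. The result is symmetric and lies in an interval of length at most $2\lambda$. By induction, the sum of $2^k$ translates with spacing $\lambda$ costs $4k$ extra edges and no extra error.

### 3.2 An Element for a Power Function

In this subsection $n\ge1$ is an integer and all constants are absolute. Put $\omega_a(x)=(1+ax)^{-1/2}$.

**Lemma 3.2.** *For $|a|\le1/2$, each of the densities $\omega_a$ and $2-\omega_a$ on $[0,1]$ is realized with $O(n^2)$ edges and error $O(2^{-n})$.*

*Proof.* An edge of gain $0$ realizes Lebesgue measure on $[0,2^{-n}]$ with error $4^{-n}$. A comb then realizes Lebesgue measure on $[0,2^{-i}]$, for $0\le i\le n$, with $O(n)$ edges and the same error.

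Let $\beta_i(x)$ be the $i$-th binary digit of $x\in[0,1]$, and let $\beta$ be $\beta_i$ or $1-\beta_i$, with $1\le i\le n$. Two measures are associated with $\beta$.

- The measure with density $\beta$ is a shifted comb of $2^{i-1}$ intervals of length $2^{-i}$.
- The measure with quantile function $\int_0^t\beta$, $t\in[0,1]$, is Lebesgue measure on $[0,1/2]$ plus a comb of $2^{i-1}$ equal atoms.

Both are realized with $O(n)$ edges and error $4^{-n}$.

A nonnegative affine function $\rho$ on $[0,1]$ satisfies

$$\rho=\sum_{i\ge1}2^{-i}\big(\rho(0)(1-\beta_i)+\rho(1)\beta_i\big).$$

Truncate at $i=n$. Series composition of the first family realizes the density $\rho$. Parallel composition of the second realizes the quantile function $\int_0^t\rho$. Each uses $O(n^2)$ edges and, by (4), has error $O(2^{-n}\max\rho)$. By scaling, the same holds on any interval $[0,y_1]$ with $1/2\le y_1\le2$.

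Now put $y=\int_0^x\omega_a$, which ranges over $[0,y_1]$ with $\sqrt{2/3}\le y_1\le\sqrt2$. Then $x=y+ay^2/4$. This is the quantile function of $\omega_a$, and its derivative is positive and affine. So $\omega_a$ is realized.

The distribution function of $2-\omega_a$ is $t=2x-y=y+ay^2/2$. Its quantile function is therefore $x=(t+y(t))/2$. Here $t\mapsto t$ is the quantile function of a uniform measure, and $t\mapsto y(t)$ is that of the positive affine density $1+ay$ on $[0,y_1]$. Scaling and parallel composition finish the proof. □

**Lemma 3.3.** *Let $\rho(x)=1+\sum_{k\ge1}\rho_kx^k$, with real coefficients satisfying $|\rho_k|\le(32n)^{-k}$. The density $\rho$ on $[0,1]$ is realized with $O(n^3)$ edges and error $O(2^{-n})$.*

*Proof.* Write $\omega_a(x)=\sum_k\chi_ka^kx^k$, where $\chi_k=\binom{-1/2}{k}$ and $2^{-k}\le|\chi_k|\le1$.

Bernstein's inequality [15] says that a polynomial of degree at most $n$, bounded by $1$ on $[-1,1]$, is bounded by $\varrho^n$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. Suppose $Q(a)=\sum_{k\le n}Q_ka^k$ is bounded by $1$ on $[-1/2,1/2]$. Taking $\varrho=e^{1/n}$ gives $|Q|\le e$ on the disc $|a|\le1/(2n)$, so $|Q_k|\le e(2n)^k$. Hence the functional

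$$\Phi(Q)=\sum_{k=1}^nQ_k\rho_k/\chi_k$$

has norm at most $e\sum_{k\ge1}8^{-k}<1/2$.

The dual unit ball of this space of real polynomials is the convex hull of the signed point evaluations. By Carathéodory's theorem, $\Phi(Q)=\sum_j\lambda_jQ(a_j)$ with at most $n+2$ points $a_j\in[-1/2,1/2]$ and $\sum|\lambda_j|\le1/2$.

The Taylor coefficients of $1+\sum_j\lambda_j\omega_{a_j}$ agree with those of $\rho$ up to degree $n$. For $k>n$, the $k$-th coefficients of both are at most $2^{-k}$ in modulus. The two functions thus differ by $O(2^{-n})$ on $[0,1]$. Finally,

$$1+\sum_j\lambda_j\omega_{a_j}=\Big(1-2\sum_{\lambda_j<0}|\lambda_j|\Big)\omega_0+\sum_{\lambda_j>0}\lambda_j\omega_{a_j}+\sum_{\lambda_j<0}|\lambda_j|(2-\omega_{a_j}).$$

The coefficients on the right are nonnegative and have bounded sum. Join the elements of Lemma 3.2 in series. □

**Lemma 3.4.** *For $1/2\le\alpha<1$ there is an element with $O(n^5)$ edges and gains at most $4^n$ such that $|g_E(f)-f^\alpha|=O(2^{-n})$ on $[0,1]$, uniformly in $\alpha$.*

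*Proof.* For $0\le f\le1$,

$$f^\alpha=\alpha\min(f,1)+\alpha(1-\alpha)\int_0^1\min(f,x)\,x^{\alpha-2}dx.$$

The first term is one edge. Put $\tau=1/(64n)$ and $x_j=(1+\tau)^{-j}$, and choose $J=O(n^2)$ with $x_J\le4^{-n}$. Omitting $[0,x_J]$ changes the right side by at most $x_J^\alpha\le2^{-n}$.

On $[x_j,x_{j-1}]$ substitute $x=x_j(1+\tau y)$. The density becomes a multiple of $(1+\tau y)^{\alpha-2}$, whose $k$-th coefficient has modulus at most $(k+1)\tau^k\le(32n)^{-k}$. Apply Lemma 3.3, scale and shift. Scaling multiplies the error by $\alpha(1-\alpha)\tau^2x_j^\alpha\le\tau^2$. The $J$ pieces in series have $O(n^5)$ edges and error $O(J\tau^22^{-n})=O(2^{-n})$.

Now delete the edges of gain greater than $4^n$. To bound the loss, decompose an optimal flow of value at most $f\le1$ into paths. Its gain is $O(1)$, so the paths through deleted edges have total value $f'=O(4^{-n})$. Their total gain is at most $g_E(f')\le\sqrt{f'}+O(2^{-n})=O(2^{-n})$. □

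### 3.3 From Metric to Power Sum

Let $0<r\le1/2$. An elliptic metric is *$r$-regular* if it extends holomorphically to the complex $r$-neighborhood of the unit sphere, with second derivatives bounded by $\kappa$ there.

**Lemma 3.5.** *Let $L$ be $r$-regular and let $n\ge\log_2(1/r)$ be an integer. There is a power sum with $N=O(r^{1-d}n^{2d-1})$ terms such that $|L_{p,b}-L|\le C2^{-n}L$.*

*Proof.* Let $\Sigma=\{x\in\mathbb R^d:L(x)=1\}$. We use Laplace's method and a truncated Neumann series to find a positive integral of $p$-th powers that is nearly $1$ on $\Sigma$. We then replace the integral by a sum. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$.

*Step 1: the kernel.* By homogeneity and Cauchy's estimates, we can decrease $r$ by a constant factor so that on $U=\{z\in\mathbb C^d:\operatorname{dist}(z,\Sigma)<r\}$ the function $L$ is holomorphic and

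$$|L-1|\le\tfrac12,\qquad L',L''=O(1),\qquad L'''=O(1/r).$$

The matrix $A=L''/L+L'L'^{\,T}$ equals $(L^2/2)''$ on $\Sigma$ and has derivative $O(1/r)$. After one more decrease of $r$ by a constant factor, $\operatorname{Re}A\succeq cI$ on $U$. We still have $1/r\le C2^n$. The Gaussian integral

$$Z(z)=\int_{\mathbb R^d}e^{-\langle\xi,A(z)\xi\rangle/2}d\xi$$

is holomorphic on $U$ and positive at real points. Since $Z^2=(2\pi)^d/\det A$, it satisfies $c\le|Z|\le C$.

For nearby points $z,y$ with $[z,y]\subset U$, define

$$D(z,y)=-\log\frac{\langle L'(y),z\rangle}{L(z)}+\frac12\big(L(y)-L(z)\big)^2,$$

using the principal logarithm. Euler's identity gives

$$L(z)-\langle L'(y),z\rangle=L(z)-L(y)-\langle L'(y),z-y\rangle. \tag{5}$$

Taylor expansion of (5) and of $L(y)-L(z)$ yields

$$D(z,z+u)=\tfrac12\langle u,A(z)u\rangle+O(|u|^3/r). \tag{6}$$

*Step 2: a positive weight.* We choose a large constant $C_1$ and then a much larger constant $C_2$. Set

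$$M=C_1\sqrt n,\qquad p=\lceil C_2^2n^3/r^2\rceil,\qquad \delta=M/\sqrt p.$$

Then $\delta$ is comparable to $r/n$, and $\delta\le(C_1/C_2)r/n\le r/(4n)$.

For $0\le j\le n$, let $U_j$ be the complex neighborhood of $\Sigma$ of radius $r(1-j/(2n))$, and let $\|\cdot\|_j$ be the supremum norm on it. If $v$ is bounded and holomorphic on $U_j$, with $j<n$, then

$$Tv(z)=\int_{\xi\in\mathbb R^d,\ |\xi|\le M}v(z+\xi/\sqrt p)\,e^{-pD(z,z+\xi/\sqrt p)}d\xi$$

is holomorphic on $U_{j+1}$. In this integral, Cauchy's estimate and (6) give

$$|v(z+\xi/\sqrt p)-v(z)|\le C\frac{C_1}{C_2}\|v\|_j,\qquad \Big|pD-\tfrac12\langle\xi,A(z)\xi\rangle\Big|\le C\frac{C_1^3}{C_2}.$$

Adding the Gaussian tail over $|\xi|>M$, we obtain

$$\|v-Tv/Z\|_{j+1}\le\theta\|v\|_j,\qquad \theta=C\big(C_1^3/C_2+e^{-cC_1^2}\big).$$

In these two displays $c,C$ do not depend on $C_1,C_2$. So $\theta$ can be made an arbitrarily small constant.

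Put $v_0=1/Z$, $v_{j+1}=v_j-Tv_j/Z$ and $v=\sum_{j<n}v_j$. Each $v_j$ is real at real points, and $\|v_j\|_j\le\theta^j\|v_0\|_0$. For sufficiently small $\theta\le1/2$ it follows that $0<v\le C$ on $U_n\cap\mathbb R^d$. The sum defining $Tv$ telescopes:

$$Tv=Z(v_0-v_n)=1+O(2^{-n})\quad\text{on }U_n. \tag{7}$$

*Step 3: an integral of powers.* On the real shell $\operatorname{dist}(y,\Sigma)\le\delta$, define the positive measure

$$d\mu(y)=p^{d/2}v(y)\,e^{-p(L(y)-1)^2/2}dy.$$

Its mass is $O(p^{d/2})=O(2^{3dn})$. For $x\in\Sigma$ put $k(x,y)=\langle L'(y),x\rangle^+$ and $\hat y=y/L(y)$. We have $L'(y)=L'(\hat y)$. Strong convexity of $L^2/2$ between $\hat y$ and $x$ gives $\langle L'(y),x\rangle\le1-|x-\hat y|^2/(2\kappa)$. Hence

$$k(x,y)^p\le e^{-p|x-\hat y|^2/(2\kappa)}. \tag{8}$$

Also $|y-\hat y|\le\kappa|L(y)-1|$. It follows that

$$k(x,y)^pe^{-p(L(y)-1)^2/2}\le e^{-c_0p|x-y|^2},\qquad c_0=1/(4\kappa^2).$$

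We require $C_1$ to be so large that $e^{-c_0M^2}\le2^{-4dn}$. The region $|y-x|>\delta$ then contributes $O(2^{-n})$ to $\int k^pd\mu$. The region $|y-x|\le\delta$ contributes exactly $Tv(x)$. By (7),

$$\int k(x,y)^p\,d\mu(y)=1+O(2^{-n})\qquad(x\in\Sigma). \tag{9}$$

Replace $\mu$ by its image under $y\mapsto\hat y$. It is now supported on $\Sigma$, and (9) is unchanged.

*Step 4: a short sum.* Partition $\Sigma$ into $O(\delta^{1-d})$ Borel cells of diameter at most $\delta$. Let $K=\lceil C_3n\rceil$ for a large constant $C_3$. By Carathéodory's theorem, the restriction of $\mu$ to a cell can be replaced by $O(K^d)$ positive atoms in its closure, preserving the integrals of all polynomials in $L'(y)$ of degree at most $K$. In particular, the mass is preserved.

Fix $x\in\Sigma$ and the closure of one cell. If all its points are at distance at least $\delta$ from $x$, then $k^p\le2^{-4dn}$ on it, by (8).

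Otherwise all its points are within $2\delta$ of $x$. By (5), $k=1-\zeta$ there, where $\zeta=1-\langle L'(y),x\rangle$ satisfies $0\le p\zeta\le CM^2=O(n)$. For $i>K$ and large $C_3$,

$$\binom pi\zeta^i\le(ep\zeta/i)^i\le2^{-i}.$$

So $k^p$ is within $2^{-K}\le2^{-4dn}$ of a polynomial in $L'(y)$ of degree at most $K$.

In both cases the replacement changes the integral by at most $2\cdot2^{-4dn}$ times the mass of the cell. Thus (9) also holds for the atomic measure. It has $O(\delta^{1-d}K^d)=O(r^{1-d}n^{2d-1})$ atoms. For an atom of mass $\lambda_j$ at $y_j$, put $b_j=\lambda_j^{1/p}L'(y_j)$. Then $L_{p,b}^p=1+O(2^{-n})$ on $\Sigma$. Taking $p$-th roots and using homogeneity proves the lemma. □

## 4. Characterization of the Number of Edges

The first theorem gives the constructions, and the second limits how far they can be improved. Recall that $\ell=\log(1/\varepsilon)$.

**Theorem 4.1.** *Let $L\in\mathcal M$ and $0<\varepsilon\le1/2$. There is a stencil of reach $O(\varepsilon^{-4d})$ that $\varepsilon$-approximates $L$ and has size*

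1. *$O(\ell^5)$, if $L$ is Riemannian;*
2. *$O(\ell^{2d+4})$, if $L\in\mathcal M^\omega$;*
3. *$O(\varepsilon^{-(d-1)/s}\ell^{2d+4})$, if $L\in\mathcal M^s$;*
4. *$O(\varepsilon^{-(d-1)/2})$, in general.*

*Proof.* It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$. Put $n=\lceil d\log_2(1/\varepsilon)\rceil$. In cases (1)–(3) we first find a power sum within relative error $O(\varepsilon)$ of $L$.

In case (1), write $L^2=\sum_{i=1}^d\langle a_i,\nu\rangle^2$. This is an exact power sum with $p=2$ and the $N=2d$ vectors $\pm a_i$.

In case (2), Cauchy's estimates show that $L$ is $r$-regular for a constant $r$, after $\kappa$ is enlarged. Lemma 3.5 gives $N=O(n^{2d-1})$.

In case (3), put $r=\varepsilon^{1/s}$. Multiply $L$ by a smooth cutoff that is supported in $\{1/2<|\nu|<2\}$ and equals $1$ near the unit sphere. Extend the product $2\pi$-periodically. Let $P$ be its de la Vallée Poussin mean of order $\lceil1/r\rceil$ in each variable. These means commute with derivatives and approximate within a constant factor of the best trigonometric approximation of that order. By Jackson's theorem [15], derivatives of order $j\le2$ are therefore approximated within $O(r^{s-j})$.

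A trigonometric polynomial of degree $O(1/r)$ is bounded on $|\operatorname{Im}z|=O(r)$ by a constant times its real supremum [15]. Apply this to $P$ and its first two derivatives. It follows that

$$\tilde L(z)=\sqrt{\langle z,z\rangle}\;P\big(z/\sqrt{\langle z,z\rangle}\big)$$

has bounded second derivatives on the complex $r$-neighborhood of the unit sphere. On that sphere $\tilde L-L$ is $O(r^s)$, and its first two derivatives are $O(r^{s-2})$. For small $r$, the function $\tilde L$ is thus an $r$-regular metric, after $\kappa$ is enlarged. Lemma 3.5 applied to $\tilde L$ gives $N=O(\varepsilon^{-(d-1)/s}n^{2d-1})$.

In all three cases $N2^{-n}=O(\varepsilon)$. Also $|b_j|\le L_{p,b}(b_j/|b_j|)=O(1)$.

We now build the stencil, at first with real offsets. Let $E$ be the element of Lemma 3.4 for $\alpha=1-1/p$. Join the pixel $o$ to an auxiliary node $o'$ by $N$ parallel copies of $E$. Give edge $e$ of copy $j$ the weight $\min(c_e,1)$ and the offset $\gamma_eb_j$. Add a return edge $o'\to o$ of weight $1$ and offset $0$. The size is $m=O(Nn^5)$, as claimed.

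Because $E$ is acyclic, a circulation consists of input-output flows through the copies, of total value at most $1$. Capping the capacities at $1$ excludes none of these flows. Copy $j$ contributes $\langle b_j,\nu\rangle$ times its gain to (2). Gains are nonnegative, so copies with $\langle b_j,\nu\rangle\le0$ can be left empty. Therefore

$$L_G(\nu)=\max\Big\{\sum_j\langle b_j,\nu\rangle^+g_E(f_j):\ f_j\ge0,\ \sum_jf_j\le1\Big\}.$$

By (3) and Lemma 3.4, this differs from $L_{p,b}(\nu)$ by $O(N2^{-n})|\nu|=O(\varepsilon)|\nu|$.

In case (4), $L$ is the support function of a convex body in the ball of radius $\kappa$. The Bronshtein–Ivanov theorem [6] gives a polytope with $N=O(\varepsilon^{-(d-1)/2})$ vertices $b_j$ within Hausdorff distance $\varepsilon$ of this body. Use the same stencil, with $E$ a single edge of capacity and gain $1$. Then

$$L_G(\nu)=\max_j\langle b_j,\nu\rangle^+=L(\nu)+O(\varepsilon)|\nu|.$$

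It remains to make the offsets integral. Multiply them by $Q=m2^n$, round to the nearest lattice point, and divide all weights by $Q$. The original weights were at most $1$, so (2) changes by at most $m\sqrt d\,|\nu|/Q=O(\varepsilon)|\nu|$. The reach is $O(Q4^n)=O(m8^n)=O(\varepsilon^{-4d})$. □

**Theorem 4.2.** *The following hold for all sufficiently small $\varepsilon$.*

1. *A stencil that $\varepsilon$-approximates an elliptic metric has size at least $c\ell$. If it has no auxiliary nodes, its size is at least $c\varepsilon^{-1/2}$.*
2. *Let $\kappa$ be sufficiently large in terms of $d$ and $s$, and fix $q>0$. Each of $\mathcal M^\omega$, $\mathcal M^s$ and $\mathcal M$ contains a metric, possibly depending on $\varepsilon$, whose $\varepsilon$-approximating stencils of reach at most $\varepsilon^{-q}$ all have size at least*
$$c\,\ell^{d-1},\qquad c\,\varepsilon^{-(d-1)/s}/\ell,\qquad c\,\varepsilon^{-(d-1)/2}/\ell,$$
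*respectively. Here $c$ and the threshold for $\varepsilon$ may also depend on $q$.*

*Proof.* For part (1), restrict $L$ to $\nu=(1,t,0,\dots,0)$ with $|t|\le1$. Ellipticity gives $d^2L/dt^2\ge c$. An affine function can therefore stay within $O(\varepsilon)$ of $L$ only on an interval of length $O(\sqrt\varepsilon)$. So $L_G$ has at least $c\varepsilon^{-1/2}$ affine pieces on this segment.

Let $G$ have size $m$. Without auxiliary nodes, (1) has at most $m+1$ pieces. In general, as in [8], a vertex of the polytope in (2) is determined by recording which edges are empty, saturated or neither. So there are at most $3^m$ pieces. Both bounds follow.

For part (2), suppose every metric in the class has an $\varepsilon$-approximating stencil of size at most $m$ and reach at most $R=\varepsilon^{-q}$. We may assume $m\le\varepsilon^{-d}$. We first reduce to finitely many stencils.

Let $G$ be one of these stencils. Decompose a feasible circulation into at most $m$ flows $\lambda_i$ around simple directed cycles. Their total offsets $H_i\in\mathbb Z^d$ satisfy $|H_i|\le mR$. Discard the cycles with $H_i=0$. Each remaining cycle flow is feasible by itself, so

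$$\lambda_i\le\lambda_i|H_i|\le L_G(H_i/|H_i|)\le2\kappa.$$

Round each $\lambda_i$ down to a multiple of $\eta=\varepsilon/(m^2R)$. The objective in (2) changes by at most $\varepsilon|\nu|$.

Form $G'$ by capping the weights of $G$ at $2\kappa m$ and rounding them down to multiples of $\eta$. The rounded circulation is feasible in $G'$. Hence $L_G-\varepsilon|\nu|\le L_{G'}\le L_G$. Ignoring isolated nodes, there are at most $(CmR/\varepsilon)^{Cm}\le e^{C'm\ell}$ possibilities for $G'$.

On the unit sphere, each metric in the class is within $(\kappa+1)\varepsilon$ of one of these cut metrics. Any subfamily $\mathcal F$ with pairwise uniform distances at least $5\kappa\varepsilon$ therefore satisfies

$$\log|\mathcal F|\le Cm\ell. \tag{10}$$

We construct such families in the form $L(\nu)=|\nu|\,(1+\psi(\nu/|\nu|))$.

For $\mathcal M^s$, place $\Omega(t^{1-d})$ disjoint smooth bumps of width $t$ and height $ct^s$ on the sphere. Let $\psi$ be the sum of any subset of them. For small $c$, the $C^2$ and $C^s$ norms of $\psi$ are small, so $L\in\mathcal M^s$. Choosing $ct^s=5\kappa\varepsilon$ gives $\log|\mathcal F|=\Omega(\varepsilon^{-(d-1)/s})$. The same construction with $s=2$ gives a family in $\mathcal M$.

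For $\mathcal M^\omega$, take $\psi=\sqrt\varepsilon\,P$, where $P$ is a real homogeneous polynomial of degree $k=\lfloor c\ell\rfloor$ bounded by $1$ on the unit sphere. It is bounded by $1$ on the inscribed cube. Bernstein's inequality in each variable gives $|P|\le C^k\le\varepsilon^{-1/4}$ on the complex ball of radius $2$, if $c$ is small. So $L\in\mathcal M^\omega$ for small $\varepsilon$.

These polynomials form the unit ball of a normed space of dimension $D=\binom{k+d-1}{d-1}=\Omega(\ell^{d-1})$. By volume comparison, a maximal $5\kappa\sqrt\varepsilon$-separated subset has at least $(5\kappa\sqrt\varepsilon)^{-D}$ points. Thus $\log|\mathcal F|=\Omega(\ell^d)$.

Substituting the three estimates into (10) proves part (2). □

## 5. Summary of Graph Constructions

**Length/area in N-D:** Approximate the metric by a power sum. A Riemannian metric needs $2d$ terms, and a general smooth elliptic metric is handled by Lemma 3.5. Use one copy of the element of Lemma 3.4 per term, close all copies with a common return edge, and round the offsets as in Theorem 4.1. All weights are finite and nonnegative, so ordinary max-flow algorithms apply.

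**Pixel labels:** One may also join neighboring pixels, and each auxiliary node to its own pixel, by edges in both directions. This makes the grid strongly connected and multiplies the size by a constant. As the new weights decrease to zero, the compact feasible sets in (2) decrease to the original one. Sufficiently small weights therefore preserve the accuracy.

**Flux:** A term $\langle\mathbf v,\nu\rangle$ is added as in [13]. Along axis $i$, join neighboring pixels by a forward edge of weight $v_i$ and a backward edge of weight $-v_i$. This pair is submodular, can be implemented by terminal links, and adds exactly $v_i\nu_i$ to (1).

**Limitations:** Like the characterization theorems of [13], our theorems concern a homogeneous part of a fine grid. We prove no convergence statement for metrics that vary with position. The edges can be very long, so the saving in edges per pixel does not by itself imply a gain at practical image resolutions. The powers of $\ell$ in the upper and lower bounds do not match. In particular, we leave open whether Euclidean area can be approximated with $O(\log(1/\varepsilon))$ edges per pixel.

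## References

[1] A. A. Ahmadi, E. de Klerk, and G. Hall. Polynomial norms. *SIAM J. Optim.*, 29, 2019. arXiv:1704.07462.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 2001.

[3] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

[4] Y. Boykov and V. Kolmogorov. Computing geodesics and minimal surfaces via graph cuts. In *ICCV*, 2003.

[5] A. Braides and L. Kreutz. Design of lattice surface energies. *Calc. Var. Partial Differential Equations*, 57, 2018.

[6] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

[7] A. Chambolle, M. Goldman, and M. Novaga. Plane-like minimizers and differentiability of the stable norm. *J. Geom. Anal.*, 24, 2014. arXiv:1205.1289.

[8] A. Chambolle and L. Kreutz. Crystallinity of the homogenized energy density of periodic lattice systems. *Multiscale Model. Simul.*, doi:10.1137/21M1442073. Numbering follows arXiv:2106.08111.

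[9] O. Daněk and P. Matula. On Euclidean metric approximation via graph cuts. In *Computer Vision, Imaging and Computer Graphics: Theory and Applications*. Springer, 2011.

[10] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *SODA*, 2015. arXiv:1311.5935.

[11] S. K. Donaldson. Some numerical results in complex differential geometry. *Pure Appl. Math. Q.*, 5, 2009.

[12] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

[13] V. Kolmogorov and Y. Boykov. What metrics can be approximated by geo-cuts, or global optimization of length/area and flux. In *ICCV*, 2005.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[15] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[16] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

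[17] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming*, 5, 1973.
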